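\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{scheme}[theorem]{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal X}
\newcommand{\cV}{\mathcal V}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{The Diffusive Limit of the Galerkin Alternating Projection Method below the Critical Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the diffusive limit the solution of the radiative transfer equation has rank one, but in $d$ dimensions a rank of $d+1$ is needed to represent its flux as well. We ask what the Galerkin Alternating Projection (GAP) scheme computes when its rank $r$ lies between $2$ and $d$. We consider constant isotropic scattering on the whole space or a torus, exact substeps, smooth nondegenerate initial data, and a Knudsen number $\eps$ no larger than the small step size $h$. We prove that, up to $O(\eps)$, the scheme diffuses along $r-1$ directions only and updates them by subspace iteration with the matrix $\int\nabla\rho\,\nabla\rho^\top dx$. It is therefore asymptotic preserving for $r=d+1$ and not for $2\le r\le d$. In the latter case, for generic initial bases and as long as a spectral gap stays open, it converges with first order to a nonlinear, nonlocal diffusion equation: the gradient flow of a Ky Fan norm of this matrix. For anisotropic Gaussian data in the plane we determine the iterated limit $\eps\to0$, $h\to0$ for all times. It leaves the gradient flow when the gap closes and then oscillates. If the angular basis is rotated at random by an angle of size $\delta\to0$ in each step, with $\eps/\delta\to0$ and $h\log(1/\delta)\to0$, the scheme converges to the gradient flow on every finite time interval, with no gap condition.
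\end{abstract}

\noindent\textbf{Key words.} Kinetic equations, dynamical low-rank approximation, asymptotic-preserving methods, subspace iteration, gradient flows

\smallskip
\noindent\textbf{MSC codes.} 65M12, 82C40, 35Q20, 65F15, 35K65

\section{Introduction}

The transport of photons and neutrons is described by kinetic equations, whose unknown depends on both position and velocity. Dynamical low-rank approximation~\cite{KL} reduces the cost of solving them by evolving $r$ spatial and $r$ angular basis functions. The standard time integrators are the projector-splitting integrator~\cite{LO} and the basis-update Galerkin integrator~\cite{CL}. Ceruti, Crouseilles and Einkemmer~\cite{CCE}, building on~\cite{BEKU}, proposed the Galerkin Alternating Projection (GAP) scheme. It predicts an angular basis (the L-step) and then solves the Galerkin equations in that basis (the K-step).

When the Knudsen number $\eps$ is small, the solution is close to that of a heat equation, and a scheme that reproduces this limit is called \emph{asymptotic preserving} (AP). The projector-splitting integrator with implicit substeps was analyzed in this regime in~\cite{DEL}. In~\cite{EHW} a micro-macro scheme was shown to be AP provided its angular space contains all components of the velocity. An energy stable scheme followed in~\cite{EHK}. Rank truncation can remove the basis functions that carry the flux, and the schemes of~\cite{PFK,LJZX} protect these functions for that reason. Further low-rank schemes for the diffusive regime are given in~\cite{Haut,LJZX2}. For GAP, the AP property is derived in~\cite{CCE} by an asymptotic expansion, in one space dimension and for $r\ge2$. There the L-step finds the functions $1$ and $\mu$, and the K-step turns into the heat equation. In $d$ dimensions the corresponding functions are $1,v_1,\dots,v_d$, so the critical rank is $d+1$. These works aim at recovering the correct limit. We know of none that identifies the limit of a low-rank scheme whose rank is too small to hold the flux.

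In this paper we do so for GAP. The question is natural for this scheme, because its K-step still becomes a macroscopic equation when $2\le r\le d$, while its L-step has to choose which part of the flux to keep. We treat constant isotropic scattering without boundaries, exact substeps, and smooth initial data that satisfy the nondegeneracy conditions of Section~\ref{sec:scheme}. The data need not be well prepared. The step size $h$ is small and $\eps\le h$. The choice made by the L-step is governed by the \emph{structure tensor} of the density,
\[
 M(\rho)=\int\nabla\rho\,\nabla\rho^\top dx .
\]
Our results are the following.
\begin{enumerate}[label=(\roman*)]
\item Up to errors $O(\eps)$, uniformly in $h$, the K-step diffuses along a subspace $E\subset\R^d$ of dimension $r-1$, and the L-step replaces $E$ by $M(\rho)E$ (Theorem~\ref{thm:main}). The scheme is AP with rate $\eps$ for $r=d+1$, and has an error of order one for $2\le r\le d$.
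\item Let $2\le r\le d$. For generic initial bases, and as long as the $r-1$ largest eigenvalues of $M(\rho)$ stay separated from the others, GAP converges with order $h$ to the $L^2$ gradient flow of a multiple of their sum (Theorem~\ref{thm:gap}). Refining the time step thus shows regular first-order convergence, but to the solution of a nonlinear, nonlocal equation.
\item The separation cannot be dropped. For anisotropic Gaussians and $d=r=2$, the iterated limit $\eps\to0$, $h\to0$ keeps diffusing along the wrong axis for a time of order one after each eigenvalue crossing. We compute all switching times (Theorem~\ref{thm:gauss}).
\item Random rotations of the angular basis of size $\delta\to0$ remove the delay, provided $\eps/\delta\to0$ and $h\log(1/\delta)\to0$. The scheme then converges to the gradient flow with no condition on the eigenvalues (Theorem~\ref{thm:random}). For radial data this flow is the heat equation with its diffusivity multiplied by $(r-1)/d$.
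\end{enumerate}
We do not treat ranks above $d+1$, and we do not determine the limit of the unrotated scheme after a crossing for general data.

Several ingredients have a history elsewhere. The identification of $1$ and of linear functions of $v$ in the L-step follows the expansion in~\cite{CCE}. For a stationary phonon solver, Liu and Su~\cite{LS} observed formally that an alternating iteration reduces at small Knudsen number to alternating least squares for the local equilibrium. Here the equilibrium has rank one and the iteration acts on the flux. Diffusion steered by a local structure tensor is classical in image processing~\cite{Weickert}. Result (iii) is an instance of delayed loss of stability~\cite{Neishtadt}, and for scalar equations such delays are known to be destroyed by noise that is not exponentially small~\cite{BG}. The proof of (iv) adapts the comparison of two trajectories used in~\cite{Jin} for the escape from saddle points. Random rotations in angle were used in~\cite{CFKK} for a different purpose, the reduction of ray effects.

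Section~\ref{sec:scheme} recalls the scheme and Section~\ref{sec:asym} contains its asymptotic analysis. The limit equation is introduced in Section~\ref{sec:limit}. Section~\ref{sec:gauss} treats Gaussian data and Section~\ref{sec:random} the randomly rotated scheme.

\section{The Galerkin alternating projection scheme in several dimensions}\label{sec:scheme}

\subsection{The scheme}
Let $\Omega_x$ be $\R^d$ or a flat $d$-dimensional torus. Let $\omega$ be a probability measure on the closed unit ball of $\R^d$ that is invariant under orthogonal maps and is not concentrated at the origin. We write $\langle\cdot\rangle_x$ and $\langle\cdot\rangle_v$ for integration against $dx$ and $\omega$. Then $\langle v\rangle_v=0$ and $\langle vv^\top\rangle_v=\kappa I$ with $\kappa>0$. The uniform measure on $\mathbb S^2$ and its projections onto a plane and a line all have $\kappa=1/3$. We consider the radiative transfer equation
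\begin{equation}\label{eq:rte}
 \partial_tf=\mathcal Lf:=-\frac1\eps\,v\cdot\nabla f+\frac1{\eps^2}\big(\langle f\rangle_v-f\big).
\end{equation}
Its limit as $\eps\to0$ is $\partial_t\rho=\kappa\Delta\rho$; see~\cite{BSS}.

The state of the scheme at time $t_n=nh$ consists of a space $\cX_n\subset L^2(\Omega_x)$ of dimension $r$ and a function $y_n\in\cX_n\otimes L^2(\omega)$. Orthogonal projections in $x$ and in $v$ are denoted by $\cP_\cX$ and $\cP_\cV$. To treat all cases at once we allow a rotation $R_{n+1}\in SO(d)$ between the two substeps. The scheme of~\cite{CCE} is the case $R_n=I$.

\begin{scheme}[One step of GAP]\label{alg}\leavevmode
\begin{enumerate}
\item \emph{L-step.} Solve $\partial_t\ell=\cP_{\cX_n}\mathcal L\ell$ on $[0,h]$ with $\ell(0)=y_n$. Set $\widehat\cV_{n+1}=\{\langle w\,\ell(h)\rangle_x:w\in\cX_n\}$.
\item \emph{Rotation.} Set $\cV_{n+1}=\{V(R_{n+1}^\top\,\cdot\,):V\in\widehat\cV_{n+1}\}$.
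\item \emph{K-step.} Solve $\partial_tk=\cP_{\cV_{n+1}}\mathcal Lk$ on $[0,h]$ with $k(0)=\cP_{\cV_{n+1}}y_n$. Set $y_{n+1}=k(h)$ and $\cX_{n+1}=\{\langle y_{n+1}V\rangle_v:V\in\cV_{n+1}\}$.
\end{enumerate}
\end{scheme}

In our regime all these spaces will be shown to have dimension $r$, so no basis ever has to be completed.

\subsection{Assumptions and notation}
We set $m=r-1$ and $\rho_0=\langle y_0\rangle_v$, fix a final time $T$, and assume the following.
\begin{enumerate}[label=(\alph*)]
\item \emph{Rank and regularity:} $2\le r\le d+1$ and $\cX_0\subset H^9(\Omega_x)$. The data $\cX_0,y_0$ do not depend on $\eps$ or $h$.
\item \emph{The density varies in every direction:} $M(\rho_0)$ is positive definite.
\item \emph{Nondegenerate initial basis:} the space $E_*=\{\langle w\nabla\rho_0\rangle_x:w\in\cX_0\}\subset\R^d$ has dimension $m$.
\end{enumerate}
On $\R^d$, assumption (b) only says that $\rho_0\ne0$. Since $\rho_0\in\cX_0$ and $\langle\rho_0\nabla\rho_0\rangle_x=0$, the dimension in (c) is the largest possible. Given (b), it is attained for an open dense set of completions of $\rho_0$ to a basis. Some such condition is needed. If $y_0$ has rank $r$ and is even in $x$ and in $v$ separately, then the projected transport term vanishes in both substeps at all times. Obstructions of this kind are known for other low-rank integrators~\cite{AC}.

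We write $\|\cdot\|_s$ for the norm of $H^s(\Omega_x)$ or $H^s(\Omega_x;L^2(\omega))$, and $\|\cdot\|=\|\cdot\|_0$. For matrices, $\|\cdot\|$ is the spectral norm and $|\cdot|$ the Frobenius norm. Eigenvalues $\lambda_i$ are listed in decreasing order. The distance of two subspaces of $\R^d$ is the spectral norm of the difference of their orthogonal projectors.

For $Q$ in the compact set $\mathcal Q=\{Q=Q^\top:0\le Q\le\kappa TI\}$ we define
\[
 \rho[Q]=\exp(\nabla\cdot Q\nabla)\rho_0,\qquad M[Q]=M(\rho[Q]).
\]
The operator on the left is the Fourier multiplier $e^{-\xi^\top Q\xi}$, which vanishes nowhere. Hence $M[Q]$ is uniformly positive definite on $\mathcal Q$. The maps $Q\mapsto\rho[Q]\in H^2$ and $Q\mapsto M[Q]$ are Lipschitz. Throughout, $0<\eps\le h\le1$ and $t_n\le T$. Constants never depend on $\eps$, $h$, $n$ or the rotations.

\section{Asymptotic analysis of the GAP scheme}\label{sec:asym}

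Both substeps are relaxation systems of the same form, so we begin with an estimate that covers both.

\begin{lemma}[Relaxation]\label{lem:relax}
Let $\Pi$ be an orthogonal projector on a Hilbert space. Let $B$ be skew-adjoint with $\Pi B\Pi=0$, and let $G=\Pi G\Pi$ satisfy $G+G^*\ge0$. Assume $\|B\|\le b$ and $\|G\|\le\eps b$ with $b\ge1$. If
\[
 u'=-\eps^{-1}Bu-\eps^{-2}\Pi^\perp u-Gu,\qquad c=\Pi u,
\]
then, with an absolute constant $C$,
\begin{align}
 \|u(h)-c(h)+\eps Bc(h)\|&\le Cb^3\eps^2\|u(0)\|,\label{eq:rel1}\\
 \|c(h)-e^{h\Pi B^2\Pi}c(0)\|&\le Cb^4\eps\big(\|\Pi^\perp u(0)\|+h\|u(0)\|\big).\label{eq:rel2}
\end{align}
\end{lemma}

\begin{proof}
Normalize $\|u(0)\|=1$ and put $g=\Pi^\perp u$, $\gamma=\|g(0)\|$. The flow is contractive, so $\|u(t)\|\le1$. From $g'=-\eps^{-2}g-\eps^{-1}\Pi^\perp Bu$ and $c'=-\eps^{-1}\Pi Bg-Gc$ we obtain
\[
 \|g(t)\|\le\gamma e^{-t/\eps^2}+\eps b,\qquad \|c'(t)\|\le\eps^{-1}b\gamma e^{-t/\eps^2}+2b^2 .
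\]
Since $\Pi Bc=0$, the function $z=g+\eps Bc$ satisfies
\[
 z'+\eps^{-2}z=-\eps^{-1}\Pi^\perp Bg+\eps Bc' .
\]
The right-hand side has norm at most $2\eps^{-1}b^2\gamma e^{-t/\eps^2}+3b^3$, and $\|z(0)\|\le\gamma+\eps b$. Therefore
\[
 \|z(t)\|\le Cb^3\big((\gamma+\eps)e^{-t/(2\eps^2)}+\eps^2\big).
\]
As $h\ge\eps$, we have $e^{-h/(2\eps^2)}\le C\eps^2$, which gives \eqref{eq:rel1}. Next, $c'=\Pi B^2\Pi c-\eps^{-1}\Pi Bz-Gc$ and $\Pi B^2\Pi\le0$. Duhamel's formula bounds the left-hand side of \eqref{eq:rel2} by $Cb^4\eps(\gamma+\eps+h)$, and $\eps\le h$.
\end{proof}

Let $E\subset\R^d$ have dimension $m$. We say that $\cV\subset L^2(\omega)$ is \emph{$\Gamma$-adapted to $E$} if there are orthonormal bases $V_0,\dots,V_m$ of $\cV$ and $e_1,\dots,e_m$ of $E$ such that
\begin{equation}\label{eq:adapted}
 \|V_0-1\|\le\Gamma\eps^2,\qquad \|V_l-\kappa^{-1/2}e_l\cdot v\|\le\Gamma\eps,\qquad\langle V_l\rangle_v=0\qquad(1\le l\le m).
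\end{equation}
The rotation in Algorithm~\ref{alg} turns a space that is $\Gamma$-adapted to $E$ into one that is $\Gamma$-adapted to $R_{n+1}E$.

Consider an L-step that starts from $y\in\cX\otimes L^2(\omega)$, with density $\rho=\langle y\rangle_v$. Let $X$ be a row vector whose entries form an orthonormal basis of $\cX\subset H^1$. We define
\begin{equation}\label{eq:W}
 A_j=\langle X^\top\partial_jX\rangle_x,\qquad
 \bar c=\exp\Big(\kappa h\sum_jA_j^2\Big)\langle X^\top\rho\rangle_x,\qquad
 W=[\,A_1\bar c\ |\ \cdots\ |\ A_d\bar c\,]^\top\in\R^{d\times r}.
\end{equation}
The matrices $A_j$ are skew-symmetric. Thus $W\bar c=0$, and $W$ has rank at most $m$. Moreover $\ran W=\{\langle w\nabla(X\bar c)\rangle_x:w\in\cX\}$.

\begin{lemma}[L-step]\label{lem:L}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Suppose that $\|y\|\le\Lambda$, that $\|A_j\|\le\Lambda$ for all $j$, and that the $m$th singular value of $W$ is at least $1/\Lambda$. There are $\Gamma$ and $\eps_1>0$, depending only on $\Lambda,d,\kappa$, such that for $\eps\le\eps_1$ the L-step produces a space that is $\Gamma$-adapted to $\ran W$.
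\item If $M(\rho)>0$ and $\cX=\R\rho+\{e\cdot\nabla\rho:e\in E\}$, then $\ran W=M(\rho)E$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $\ell=XL$. Lemma~\ref{lem:relax} applies to $L\in L^2(\omega;\R^r)$ with $\Pi=\langle\cdot\rangle_v$, $B=\sum_jv_jA_j$ and $G=0$. It gives a vector $c\in\R^r$ such that
\[
 L(h)=c-\eps\sum_jv_jA_jc+O(\eps^2),\qquad c=\bar c+O(\eps).
\]
The hypotheses bound $|\bar c|$ from below. Since $c^\top A_jc=0$,
\[
 |c|^{-2}c^\top L(h)=1+O(\eps^2).
\]
Let $e_1,\dots,e_m$ be an orthonormal basis of $\ran W$. Choose $a_l\perp\bar c$ with $Wa_l=e_l$, so that $|a_l|\le\Lambda$. The projection $a_l'$ of $a_l$ onto $c^\perp$ equals $a_l+O(\eps)$, and hence
\[
 -\eps^{-1}(a_l')^\top L(h)=e_l\cdot v+O(\eps).
\]
For small $\eps$ these $r$ functions are linearly independent, so they span the new angular space. Let $V_0$ be the normalized projection of $1$ onto that space. Then $V_0=1+O(\eps^2)$, and every element of the space that is orthogonal to $V_0$ has mean zero. The Gram--Schmidt process now yields \eqref{eq:adapted}.

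(ii) Put $\mathcal Y=\{e\cdot\nabla\rho:e\in E\}$. Derivatives of odd order are skew-symmetric. Therefore $\partial_j\rho\perp\rho$, $\mathcal Y\perp\rho$ and $\partial_j\mathcal Y\perp\mathcal Y$. It follows that $\cP_\cX\partial_j$ maps $\rho$ into $\mathcal Y$ and $\mathcal Y$ into $\R\rho$. So $\langle X^\top\rho\rangle_x$ is an eigenvector of $\sum_jA_j^2$, and $X\bar c$ is a positive multiple of $\rho$. Finally, $\langle\rho\nabla\rho\rangle_x=0$ and $\langle(e\cdot\nabla\rho)\nabla\rho\rangle_x=M(\rho)e$.
\end{proof}

\begin{lemma}[K-step]\label{lem:K}
Let $\cV$ be $\Gamma$-adapted to $E$, and let $P$ be the projector onto $E$. Let $y^+$ be the result of the K-step in $\cV$ started from $\cP_\cV y$. Put $\rho=\langle y\rangle_v$, $\rho^+=\langle y^+\rangle_v$ and $K_l=\langle y^+V_l\rangle_v$. Then $\|y^+\|_s\le\|y\|_s$ and, with $C=C(\Gamma,d,\kappa)$,
\begin{align}
 \|K_0-\rho^+\|_s+\sum_{l\ge1}\|K_l+\eps\sqrt\kappa\,e_l\cdot\nabla\rho^+\|_s&\le C\eps^2\|y\|_{s+3},\label{eq:K1}\\
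 \|y^+-\rho^+\|_s&\le C\eps\|y\|_{s+3},\label{eq:K2}\\
 \|\rho^+-\exp(\kappa h\nabla\cdot P\nabla)\rho\|_s&\le C\eps\big(\|y-\rho\|_{s+4}+h\|y\|_{s+4}\big).\label{eq:K3}
\end{align}
\end{lemma}

\begin{proof}
Take the Fourier transform in $x$ and fix $\xi$. On the complexification of $\cV$, let $\Pi$ be the projector onto $V_0$ and let $B_0=i\cP_\cV(\xi\cdot v)$. The K-step takes the form of Lemma~\ref{lem:relax} with
\[
 B=B_0-\Pi B_0\Pi,\qquad G=\Big(\frac i\eps\,\xi\cdot\langle vV_0^2\rangle_v+\frac{1-\langle V_0\rangle_v^2}{\eps^2}\Big)\Pi .
\]
In particular it is contractive for each $\xi$. By \eqref{eq:adapted}, $|\langle vV_0^2\rangle_v|\le2\Gamma\eps^2$ and $0\le1-\langle V_0\rangle_v^2\le\Gamma^2\eps^4$. We may thus take $b=C(1+|\xi|)$. For $l\ge1$ we have $\langle vV_0V_l\rangle_v=\sqrt\kappa\,e_l+O(\eps)$, so that
\[
 BV_0=i\sqrt\kappa\sum_{l\ge1}(\xi\cdot e_l)V_l+O(\eps|\xi|),\qquad
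 \Pi B^2\Pi=-\|BV_0\|^2\Pi=-\big(\kappa\,\xi^\top P\xi+O(\eps|\xi|^2)\big)\Pi .
\]
Furthermore $\rho^+=\langle V_0\rangle_vK_0$, $\|\langle yV_0\rangle_v-\rho\|_s\le\Gamma\eps^2\|y\|_s$, and $\langle yV_l\rangle_v=\langle(y-\rho)V_l\rangle_v$ for $l\ge1$. By Plancherel's theorem, \eqref{eq:rel1} gives \eqref{eq:K1} and \eqref{eq:rel2} gives \eqref{eq:K3}. Estimate \eqref{eq:K2} follows from \eqref{eq:K1} and $y^+=\sum_lK_lV_l$.
\end{proof}

By \eqref{eq:K1}, the K-step produces approximately a spatial space of the form required in Lemma~\ref{lem:L}(ii). This allows us to close an induction with uniform constants.

\begin{theorem}[GAP as subspace iteration]\label{thm:main}
Assume (a)--(c). There are $h_0>0$ and $C$ such that the following holds for $0<\eps\le h\le h_0$ and any rotations $R_n$. All spaces in Algorithm~\ref{alg} have dimension $r$. For $n\ge1$ there are $m$-dimensional subspaces $\widehat E_n\subset\R^d$ that depend, continuously, only on the rotations $R_1,\dots,R_{n-1}$ and have the following property. If $P_n$ is the projector onto $E_n=R_n\widehat E_n$ and
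\[
 Q_n=\kappa h\,(P_1+\dots+P_n),
\]
then $\dist(\widehat E_1,E_*)\le Ch$ and, for $n\ge1$,
\begin{equation}\label{eq:main}
 \|y_n-\rho[Q_n]\|\le C\eps,\qquad\dist\big(\widehat E_{n+1},\,M[Q_n]E_n\big)\le C\eps .
\end{equation}
\end{theorem}

\begin{proof}
We first fix the constants. For $Q\in\mathcal Q$ and orthonormal vectors $e_1,\dots,e_m$ with span $E$, consider the tuple
\begin{equation}\label{eq:ref}
 \big(\rho[Q],\ e_1\cdot\nabla\rho[Q],\ \dots,\ e_m\cdot\nabla\rho[Q]\big).
\end{equation}
These tuples are linearly independent and form a compact subset of $(H^1)^r$. By Lemma~\ref{lem:L}(ii), the matrix $W$ built from \eqref{eq:ref} and the density $\rho[Q]$ has range $M[Q]E$, and hence rank $m$, for every $h\in[0,1]$. If $X$ is obtained from a spanning tuple by the Gram--Schmidt process, the quantities \eqref{eq:W} are locally Lipschitz functions of the tuple in $(H^1)^r$ and of the density in $L^2$. By compactness there are $\Lambda\ge\|y_0\|$, $\beta_0>0$ and $C_1$ with the following property:

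\smallskip
$(*)$ If a tuple lies within $\beta\le\beta_0$ of \eqref{eq:ref} in $H^1$, and the density within $\beta$ of $\rho[Q]$ in $L^2$, then the tuple is linearly independent, $A_j$ and $W$ satisfy the hypotheses of Lemma~\ref{lem:L}(i), and $\dist(\ran W,M[Q]E)\le C_1\beta$.
\smallskip

For the initial data, $X\bar c=\rho_0+O(h)$ in $\cX_0$. By (c), after enlarging $\Lambda$, the hypotheses of Lemma~\ref{lem:L}(i) hold in the first step for small $h$, and $\dist(\ran W,E_*)\le Ch$ in that step. Let $\Gamma,\eps_1$ be the constants of that lemma for this $\Lambda$, and take $h_0\le\eps_1$. We define $\widehat E_{n+1}$ as the range of the matrix $W$ belonging to $(\cX_n,y_n)$. Then $\cV_1$ is $\Gamma$-adapted to $E_1$.

Suppose that $\cV_j$ is $\Gamma$-adapted to $E_j$ for $1\le j\le n$. For these $j$, Lemma~\ref{lem:K} gives $\|y_j\|_s\le\|y_0\|_s$ for $s\le9$, and $\|y_j-\langle y_j\rangle_v\|_6\le C\eps$. The right-hand side of \eqref{eq:K3} with $s=2$ is therefore $O(\eps)$ in the first step and $O(\eps h)$ in all later steps. The operators $\exp(\kappa h\nabla\cdot P_j\nabla)$ are commuting contractions on $H^2$. Summing the errors, we find
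\begin{equation}\label{eq:H2}
 \|\langle y_n\rangle_v-\rho[Q_n]\|_2\le C_2\eps ,
\end{equation}
where $C_2$ depends only on $\Gamma,d,\kappa,T$ and $\|y_0\|_9$. By \eqref{eq:K1} and \eqref{eq:H2}, the tuple
\[
 \big(K_0,\ -K_1/(\eps\sqrt\kappa),\ \dots,\ -K_m/(\eps\sqrt\kappa)\big),
\]
which spans $\cX_n$, lies within $C_3\eps$ of \eqref{eq:ref} for $(Q_n,E_n)$. Here $C_3\ge C_2$ depends on the same quantities as $C_2$. If $h_0\le\beta_0/C_3$, then $(*)$ applies. It gives the second estimate in \eqref{eq:main} and shows that $\cV_{n+1}$ is $\Gamma$-adapted to $E_{n+1}$, with the same $\Gamma$. This closes the induction. The first estimate in \eqref{eq:main} follows from \eqref{eq:K2} and \eqref{eq:H2}. All operations are continuous in the rotations, since no dimension ever drops.
\end{proof}

The space $\widehat E_1$ does not depend on $\eps$. For $R_n=I$ and fixed $h\le h_0$, the limit of GAP as $\eps\to0$ is therefore $y_n=\rho[Q_n]$, where
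\begin{equation}\label{eq:LS}
 E_{n+1}=M[Q_n]E_n,\qquad Q_{n+1}=Q_n+\kappa hP_{n+1}\qquad(n\ge1).
\end{equation}

\begin{corollary}[Critical rank]\label{cor:rank}
Under the hypotheses of Theorem~\ref{thm:main} there is $c>0$ such that, for $n\ge1$,
\begin{align*}
 \|y_n-e^{\kappa t_n\Delta}\rho_0\|&\le C\eps&&\text{if }r=d+1,\\
 \|y_n-e^{\kappa t_n\Delta}\rho_0\|&\ge c\,(d+1-r)\,t_n-C\eps&&\text{if }2\le r\le d.
\end{align*}
\end{corollary}

\begin{proof}
If $m=d$, then $Q_n=\kappa t_nI$. In general $S=\kappa t_nI-Q_n$ is positive semidefinite with trace $\kappa(d-m)t_n$. Plancherel's theorem and $e^x\ge1+x$ give
\[
 \|\rho[Q_n]\|^2-\|\rho[\kappa t_nI]\|^2\ge2\tr\big(SM[\kappa t_nI]\big)\ge2\kappa(d-m)t_n\min_{Q\in\mathcal Q}\lambda_d(M[Q]).
\]
The left-hand side is at most $2\|\rho_0\|\,\|\rho[Q_n]-\rho[\kappa t_nI]\|$. Now apply \eqref{eq:main}.
\end{proof}

\begin{remark}
For $d=1$ and $r=2$ this is the AP statement of~\cite{CCE}, under (a)--(c) and with a rate that is uniform in $h\ge\eps$. For $d\ge2$ it shows that convergence of the exact solution to a function of rank one does not make the scheme of rank two accurate.
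\end{remark}

\section{The limit equation below the critical rank}\label{sec:limit}

From now on $2\le r\le d$. The iteration \eqref{eq:LS} drives $E_n$ towards a dominant eigenspace of the structure tensor. To describe the resulting equation, let
\[
 \mathcal F=\{D=D^\top:0\le D\le I,\ \tr D=m\},\qquad\|M\|_{(m)}=\lambda_1(M)+\dots+\lambda_m(M).
\]
Ky Fan's maximum principle~\cite{Fan,OW} states that $\|M\|_{(m)}=\max_{D\in\mathcal F}\tr(DM)$. The maximum is attained at the projector onto a dominant $m$-dimensional eigenspace, and only there if $\lambda_m>\lambda_{m+1}$. We call
\[
 \chi(D,M)=\|M\|_{(m)}-\tr(DM)\ge0
\]
the \emph{deficit} of $D\in\mathcal F$. The limit equation is
\begin{equation}\label{eq:KF}
 \partial_t\rho=\kappa\nabla\cdot\big(D(t)\nabla\rho\big),\qquad D(t)\in\operatorname*{arg\,max}_{D\in\mathcal F}\tr\big(DM(\rho(t))\big),\qquad\rho(0)=\rho_0 .
\end{equation}
For measurable $D:[0,T]\to\mathcal F$ we set
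\[
 Q_D(t)=\kappa\int_0^tD(s)\,ds,\qquad\rho_D(t)=\rho[Q_D(t)],\qquad J(D)=\int_0^T\chi\big(D(t),M[Q_D(t)]\big)\,dt .
\]
A solution of \eqref{eq:KF} is a function $\rho_D$ with $J(D)=0$. The next lemma uses the standard monotonicity argument for convex gradient flows~\cite{Brezis}.

\begin{lemma}[Well-posedness and stability]\label{lem:KF}
Equation \eqref{eq:KF} has exactly one solution $\rho_*$. It is the $L^2$ gradient flow of the convex functional
\[
 \mathcal E(\rho)=\frac\kappa2\,\Big\|\int\nabla\rho\,\nabla\rho^\top dx\Big\|_{(m)},
\]
in the sense that $\mathcal E(w)\ge\mathcal E(\rho_*)-\langle\partial_t\rho_*\,(w-\rho_*)\rangle_x$ for almost every $t$ and all $w\in H^1$. Every measurable $D:[0,T]\to\mathcal F$ satisfies
\begin{equation}\label{eq:stab}
 \max_{0\le t\le T}\|\rho_D(t)-\rho_*(t)\|^2\le\kappa J(D).
\end{equation}
\end{lemma}

\begin{proof}
The functional $\mathcal E$ is a maximum of convex quadratic forms, so it is convex. Since $D\ge0$, every $w\in H^1$ satisfies
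\begin{align*}
 -\langle\partial_t\rho_D\,(w-\rho_D)\rangle_x
 &=\kappa\langle D\nabla\rho_D\cdot\nabla(w-\rho_D)\rangle_x
 \le\tfrac\kappa2\tr\big(DM(w)\big)-\tfrac\kappa2\tr\big(DM(\rho_D)\big)\\
 &\le\mathcal E(w)-\mathcal E(\rho_D)+\tfrac\kappa2\chi\big(D,M(\rho_D)\big).
\end{align*}
For $J(D)=0$ this is the gradient flow property. Now take $w=\rho_{\widetilde D}(t)$, add the same inequality with $D$ and $\widetilde D$ exchanged, and integrate in time. We get $\|\rho_D(t)-\rho_{\widetilde D}(t)\|^2\le\kappa(J(D)+J(\widetilde D))$. This proves uniqueness and, once existence is known, \eqref{eq:stab}.

For existence, divide $[0,T]$ into intervals of length at most $\tau$. On each of them let $D$ be a dominant projector of $M[Q_D]$ at the left endpoint. Then $J(D)=O(\tau)$. The admissible functions $D$ form a weak-$*$ sequentially compact subset of $L^\infty$. Weak-$*$ convergence of $D$ implies uniform convergence of $Q_D$, and hence convergence of $J(D)$. Any limit point as $\tau\to0$ has $J=0$.
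\end{proof}

For example, let $\rho_0$ be radial on $\R^d$. Then $M[sI]$ is a multiple of the identity, so $D=(m/d)I$ has zero deficit and
\begin{equation}\label{eq:radial}
 \partial_t\rho_*=\frac{r-1}{d}\,\kappa\,\Delta\rho_* .
\end{equation}

\begin{theorem}[Convergence before the first crossing]\label{thm:gap}
Assume (a)--(c), $r\le d$ and $R_n=I$. Suppose that $\lambda_m(M(\rho_*(t)))>\lambda_{m+1}(M(\rho_*(t)))$ on $[0,T]$, and that no nonzero vector of $E_*$ is orthogonal to the dominant $m$-dimensional eigenspace of $M(\rho_0)$. Then there are $h_1>0$ and $C$ such that
\[
 \|y_n-\rho_*(t_n)\|\le Ch\qquad\text{for }0<\eps\le h\le h_1\text{ and }n\ge1 .
\]
\end{theorem}

\begin{proof}
Write $\rho_*=\rho[Q_*]$, where $Q_*=Q_D$ and $J(D)=0$. On a compact neighborhood $\mathcal U$ of the curve $Q_*$ in $\mathcal Q$, the eigenvalues of $M[Q]$ satisfy $\lambda_{m+1}/\lambda_m\le q<1$, and the dominant projector $F[Q]$ is Lipschitz. By the uniqueness in Ky Fan's principle, $Q_*'=\kappa F[Q_*]$.

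Let $\tau_n$ be the tangent of the largest principal angle between $E_n$ and $\ran F[Q_n]$. By hypothesis, $\tau_1\le\bar\tau$ for some constant $\bar\tau$ and all small $h$. Suppose that $Q_n,Q_{n+1}\in\mathcal U$ and $\tau_n\le\bar\tau+1$. Then $E_n$ is the graph of a map $Z:\ran F[Q_n]\to\ker F[Q_n]$ of norm $\tau_n$. Its image under $M=M[Q_n]$ is the graph of $MZM^{-1}$, which has norm at most $q\tau_n$. By \eqref{eq:main} and $F[Q_{n+1}]=F[Q_n]+O(h)$,
\[
 \tau_{n+1}\le q\tau_n+Ch .
\]
For small $h$, the bound $\tau_n\le q^{n-1}\bar\tau+Ch/(1-q)\le\bar\tau+1$ thus persists as long as $Q_n$ stays in $\mathcal U$. During that time, with $Q_0=0$,
\[
 Q_{n+1}=Q_n+\kappa hF[Q_n]+O\big(h(q^n+h)\big).
\]
This is Euler's method for $Q_*$ with perturbations whose sum is $O(h)$. The discrete Gronwall inequality gives $Q_n=Q_*(t_n)+O(h)$. For small $h$ the sequence therefore never leaves $\mathcal U$, and the claim follows from \eqref{eq:main}.
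\end{proof}

\section{Delayed switching for Gaussian data}\label{sec:gauss}

We now follow the unrotated scheme through eigenvalue crossings in a case that can be solved completely. Let $\Omega_x=\R^2$, $r=2$ and
\[
 \widehat\rho_0(\xi)=e^{-\xi^\top\Sigma_0\xi},\qquad\Sigma_0=\diag(z_0,z_1),\qquad0<z_0<z_1 .
\]
Then $\rho[Q]$ is the Gaussian with matrix $\Sigma=\Sigma_0+Q$, and $M[Q]$ is a positive multiple of $\Sigma^{-1}$. The gradient flow diffuses along the first axis until $\kappa t=z_1-z_0$. At that time the Gaussian is round, and it stays round afterwards, with $D=I/2$.

The scheme behaves differently. Define $z_{j+1}>z_j$ recursively by
\begin{equation}\label{eq:z}
 \int_{z_{j-1}}^{z_{j+1}}\log\frac z{z_j}\,dz=0,\qquad j\ge1,
\end{equation}
and put $T_0=0$ and $T_j=T_{j-1}+(z_{j+1}-z_{j-1})/\kappa$. Since $\log(1+x)<-\log(1-x)$ for $0<x<1$, the increments $z_{j+1}-z_j$ increase, and so $T_j\to\infty$. For $t\in[T_{j-1},T_j]$ let
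\[
 \Sigma(t)=\begin{cases}
 \diag\big(z_{j-1}+\kappa(t-T_{j-1}),\ z_j\big),&j\text{ odd},\\
 \diag\big(z_j,\ z_{j-1}+\kappa(t-T_{j-1})\big),&j\text{ even}.
 \end{cases}
\]
Thus the two axes take turns, and each overshoots the other. For $(z_0,z_1)=(1,2)$ one finds $\Sigma(T_1)\approx\diag(3.2,\,2)$, whereas the gradient flow has the matrix $\approx2.6\,I$ at that time.

\begin{theorem}[Oscillating limit]\label{thm:gauss}
In this setting, assume (a), (c) and $R_n=I$, and suppose that the line $E_*$ is not a coordinate axis. Then, for every $T$,
\[
 \lim_{h\to0}\ \lim_{\eps\to0}\ \max_{0<t_n\le T}\big\|y_n-\rho[\Sigma(t_n)-\Sigma_0]\big\|=0 .
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main} it suffices to study \eqref{eq:LS}. With $\tau=\kappa h$ and unit vectors $e_n\in E_n$, it reads
\[
 e_{n+1}=\frac{\Sigma_n^{-1}e_n}{|\Sigma_n^{-1}e_n|},\qquad\Sigma_{n+1}=\Sigma_n+\tau e_{n+1}e_{n+1}^\top .
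\]
The $\Sigma_n$ stay in a compact set of positive definite matrices. In the frame $(e_n,e_n^\perp)$ write $\Sigma_n=\left(\begin{smallmatrix}a_n&c_n\\c_n&b_n\end{smallmatrix}\right)$. In the same frame $e_{n+1}=(b_n,-c_n)/\sqrt{b_n^2+c_n^2}$, and a direct computation gives
\begin{equation}\label{eq:c}
 |e_{n+1}-e_n|\le C|c_n|,\qquad c_{n+1}=c_n\,\frac{a_nb_n-c_n^2}{b_n^2+c_n^2}.
\end{equation}
By the assumption on $E_*$, $|c_1|$ is bounded below as $h\to0$. Hence $u_n=h\log|c_n|$ is well defined, has increments $O(h)$, and satisfies $u_1=O(h)$ and $u_n\le Ch$. By the Arzel\`a--Ascoli theorem, every sequence $h\to0$ has a subsequence along which the interpolants of $(\Sigma_n,u_n)$ converge uniformly to a Lipschitz pair $(\bar\Sigma,u)$. We have $\bar\Sigma(0)=\Sigma_0$, $u(0)=0$ and $u\le0$. It remains to show that $\bar\Sigma=\Sigma$.

\emph{Intervals on which $u<0$.} On compact subsets of such an interval, $c_n$ is exponentially small in $1/h$. By \eqref{eq:c}, the total variation of $e_n$ there tends to zero. Since $\Sigma_n$ converges, $e_ne_n^\top$ converges to a constant projector $ee^\top$. Since $c_n\to0$, the vector $e$ is an eigenvector of $\bar\Sigma(t)$. Call its eigenvalue $a(t)$ and the other one $b(t)$. Passing to the limit in the recursions, we get
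\begin{equation}\label{eq:slow}
 \bar\Sigma'=\kappa\,ee^\top,\qquad u'=\log(a/b).
\end{equation}

\emph{Zeros of $u$.} Suppose that $u(t_*)=0$, with $t_*<T$, and that $\bar\Sigma(t_*)$ has distinct eigenvalues. We claim that $u<0$ immediately to the right of $t_*$. For $t_n$ near $t_*$, the eigenvalues $\alpha_n<\beta_n$ of $\Sigma_n$ are uniformly separated. Let $\theta_n\in(0,\pi/2)$ be the angle between $E_n$ and the eigenline of $\alpha_n$, and put $w_n=\log\tan\theta_n$. Then
\begin{equation}\label{eq:w}
 2|c_n|=\frac{\beta_n-\alpha_n}{\cosh w_n},\qquad\sinh w_n=\frac{a_n-b_n}{2|c_n|}.
\end{equation}
Replacing $e_n$ by $e_{n+1}$, with $\Sigma_n$ fixed, changes $w_n$ to $w'=w_n-\log(\beta_n/\alpha_n)$. Replacing next $\Sigma_n$ by $\Sigma_{n+1}$ increases the entry $a$ by $\tau$ and leaves $b$ and $c$ unchanged. By \eqref{eq:w},
\[
 \sinh w_{n+1}=\sinh w'+\mu\cosh w',\qquad\mu=\frac\tau{\beta_n-\alpha_n}.
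\]
For $\mu\le1/2$ the right-hand side is at most $\sinh(w'+2\mu)$, because $\sinh(w'+2\mu)-\sinh w'\ge(1-e^{-2\mu})\cosh w'$. Hence $w_{n+1}\le w_n-g$ near $t_*$, for a fixed $g>0$ and small $h$. By \eqref{eq:w}, $u_n=-h|w_n|+O(h)$. The condition $u(t_*)=0$ thus gives $hw_n\to0$ when $t_n\to t_*$. It follows that $u(t)\le-g(t-t_*)$ for $t$ slightly larger than $t_*$, which proves the claim.

\emph{Induction.} Suppose that $u(T_{j-1})=0$ and $\bar\Sigma(T_{j-1})=\Sigma(T_{j-1})$, as is the case for $j=1$. This matrix has the eigenvalues $z_{j-1}<z_j$. So $u<0$ on a maximal interval to the right of $T_{j-1}$, and \eqref{eq:slow} holds there. Since $u$ starts by decreasing, $e$ belongs to the smaller eigenvalue. Consequently
\[
 a(t)=z_{j-1}+\kappa(t-T_{j-1}),\qquad b(t)=z_j,\qquad u(t)=\frac1\kappa\int_{z_{j-1}}^{a(t)}\log\frac z{z_j}\,dz .
\]
By \eqref{eq:z}, the interval ends at $\min(T_j,T)$, and $\bar\Sigma=\Sigma$ on it.
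\end{proof}

\section{The GAP scheme with random rotations}\label{sec:random}

The delay in Theorem~\ref{thm:gauss} arises because $E_n$ comes exponentially close to an eigenspace that later becomes unstable. We show that small random perturbations prevent this for all data satisfying (a)--(c). Let $R_1,R_2,\dots$ be independent and distributed according to the normalized restriction of the Haar measure $\nu$ to
\[
 \mathcal B_\delta=\{R\in SO(d):\|R-I\|\le\delta\}.
\]
The difficulty is that $\delta$ may be far smaller than the change of $M[Q_n]$ in one step, and that this change itself depends on the earlier rotations.

If $P,P'$ are orthogonal projectors of equal rank with $\|P-P'\|<1$, then $I+P'-P$ maps $\ran P$ onto $\ran P'$. By \eqref{eq:main} we can therefore write, for small $h$ and $n\ge1$,
\begin{equation}\label{eq:H}
 E_{n+1}=H_nE_n,\qquad H_n=R_{n+1}\big(M[Q_n]+\Xi_n\big),\qquad\|\Xi_n\|\le C\eps .
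\end{equation}

We first freeze a positive definite matrix $M$. For an orthogonal projector $P$ of rank $m$, let $P^+$ be the projector onto $M\ran P$, and let $\varphi(P)=\tr(PM)$. Let $\mathcal C$ be the set of those $P$ that commute with $M$. On $\mathcal C$ the function $\varphi$ is a sum of $m$ eigenvalues, so it takes finitely many values
\[
 \varphi_1<\dots<\varphi_p=\|M\|_{(m)},\qquad p\le2^d .
\]
The following property is classical; see, e.g.,~\cite{Brockett}.

\begin{lemma}[Monotonicity]\label{lem:mono}
We have $\varphi(P^+)\ge\varphi(P)$, with strict inequality if $P\notin\mathcal C$.
\end{lemma}

\begin{proof}
The projector $P(s)$ onto $M^s\ran P$ solves $P'=P^\perp(\log M)P+P(\log M)P^\perp$. In an eigenbasis of $M$, using $P_{ii}=\sum_jP_{ij}^2$, we find
\[
 \frac d{ds}\varphi(P(s))=\sum_{i,j}P_{ij}(s)^2(\lambda_i-\lambda_j)(\log\lambda_i-\log\lambda_j)\ge0 .
\]
The sum is positive at $s=0$ unless $P\in\mathcal C$.
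\end{proof}

\begin{lemma}[Escape from nondominant eigenspaces]\label{lem:escape}
Let $p\ge2$. There are $\eta>0$, $\theta>1$ and $C$, depending on $M$, such that the following holds for $h,\delta\le\eta$ and $n,N\ge1$ with $t_{n+N}\le T$. Condition on values of $R_1,\dots,R_n$ for which $\varphi(P_n)\le\frac12(\varphi_{p-1}+\varphi_p)$. Then the event
\begin{equation}\label{eq:stuck}
 \dist(P_j,\mathcal C)\le\eta\quad\text{and}\quad\|M[Q_j]-M\|\le\eta\qquad\text{for }n\le j\le n+N
\end{equation}
has conditional probability at most $C(\theta^{-N}+\eps)/\delta$.
\end{lemma}

\begin{proof}
Fix also $R_{n+2},R_{n+3},\dots$, and let $S\subset\mathcal B_\delta$ be the set of values of $R_{n+1}$ for which \eqref{eq:stuck} holds. Take $R,\widetilde R\in S$ and mark the second trajectory by a tilde. Put $Z_j=P_j^\perp\widetilde P_j$, so that $|P_j-\widetilde P_j|=\sqrt2\,|Z_j|$. The constants in the $O$-terms below do not depend on $\eta$.

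\emph{A recursion for $Z_j$.} By \eqref{eq:H} and \eqref{eq:stuck}, both trajectories satisfy
\[
 H_j=M+O(\eta),\qquad P_jM-MP_j=O(\eta),\qquad P_{j+1}=P_j+O(\eta)\qquad(n\le j<n+N).
\]
For $j\ge n+1$ they use the same rotation $R_{j+1}$, and hence
\[
 |H_j-\widetilde H_j|\le C\Big(\eps+h\sum_{i=n+1}^j|Z_i|\Big).
\]
The relations $E_{j+1}=H_jE_j$ and $\widetilde E_{j+1}=\widetilde H_j\widetilde E_j$ imply
\[
 P_{j+1}^\perp=P_{j+1}^\perp H_jP_j^\perp H_j^{-1},\qquad\widetilde P_{j+1}=\widetilde H_j\widetilde P_j\widetilde H_j^{-1}\widetilde P_{j+1}.
\]
Multiplying them, we obtain
\[
 Z_{j+1}=\big(P_{j+1}^\perp H_jP_j^\perp\big)\,Z_j\,\big(\widetilde P_j\widetilde H_j^{-1}\widetilde P_{j+1}\big)+O\big(|H_j-\widetilde H_j|\big).
\]
The two brackets equal $MP_j^\perp+O(\eta)$ and $\widetilde P_jM^{-1}+O(\eta)$. Therefore
\begin{equation}\label{eq:Z}
 Z_{j+1}=MZ_jM^{-1}+O\Big(\eta|Z_j|+\eps+h\sum_{i=n+1}^j|Z_i|\Big),\qquad n+1\le j<n+N .
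\end{equation}

\emph{An expanding cone.} In an eigenbasis of $M$, the map $Z\mapsto MZM^{-1}$ multiplies the entry $(i,l)$ by $\lambda_i/\lambda_l$. Split $Z=Z^u+Z^s$, where $Z^u$ consists of the entries with $\lambda_i>\lambda_l$. Let $1+2g$ be the smallest ratio $\lambda_i/\lambda_l$ that exceeds one, and put $\theta=1+g$. Suppose that
\[
 |Z_{n+1}^s|\le|Z_{n+1}^u|\qquad\text{and}\qquad|Z_{n+1}^u|\ge\eps/\eta .
\]
We claim that $|Z_{j+1}^u|\ge\theta|Z_j^u|\ge|Z_{j+1}^s|$ for $n+1\le j<n+N$. If this holds at all earlier indices, the error term in \eqref{eq:Z} is at most $C(\eta+h\theta/g)|Z_j^u|$. For small $\eta$ this is at most $g|Z_j^u|$, and the claim follows at index $j$. Since $|Z_{n+N}|\le\sqrt m$, we conclude that in every case
\begin{equation}\label{eq:thin}
 |Z_{n+1}^s|\le|Z_{n+1}^u|\quad\Longrightarrow\quad|Z_{n+1}|\le C_\eta(\theta^{-N}+\eps).
\end{equation}

\emph{The measure of $S$.} We may assume that $S$ is not empty. Then $P_n$ lies within $\eta$ of some $P_c\in\mathcal C$, and $\varphi(P_c)<\varphi_p$ if $\eta$ is small. So $M$ has unit eigenvectors $a\in\ker P_c$ and $b\in\ran P_c$ such that $a$ has the larger eigenvalue. Let $\Theta_s=\exp(s(ab^\top-ba^\top))$. If $R$ and $\widetilde R=\Theta_sR$ both lie in $S$ and $|s|\le2\delta$, then $\widetilde P_{n+1}=\Theta_sP_{n+1}\Theta_s^\top$, and
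\[
 Z_{n+1}=s\big(ab^\top+O(\eta)\big).
\]
As $(ab^\top)^u=ab^\top$, for small $\eta$ the implication \eqref{eq:thin} gives $|s|\le\sigma:=2C_\eta(\theta^{-N}+\eps)$. Consequently, for every $R\in SO(d)$, the set $\{s\in[-\delta,\delta]:\Theta_sR\in S\}$ has diameter at most $\sigma$. It is empty unless $R\in\mathcal B_{2\delta}$. By Fubini's theorem and the invariance of $\nu$,
\[
 2\delta\,\nu(S)\le\sigma\,\nu(\mathcal B_{2\delta})\le C\sigma\,\nu(\mathcal B_\delta).
\]
Averaging over the later rotations completes the proof.
\end{proof}

\begin{theorem}[Convergence through crossings]\label{thm:random}
Assume (a)--(c) and $r\le d$, and let $T$ be arbitrary. Let $\eps,h,\delta\to0$ in such a way that
\[
 \eps\le h,\qquad\eps/\delta\to0,\qquad h\log(1/\delta)\to0 .
\]
Then the randomly rotated GAP scheme satisfies
\[
 \mathbb E\max_{0<t_n\le T}\|y_n-\rho_*(t_n)\|^2\longrightarrow0 .
\]
\end{theorem}

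\begin{proof}
Apply \eqref{eq:stab} with $D=P_n$ on $(t_{n-1},t_n]$, extended arbitrarily up to $T$. In view of \eqref{eq:main}, it suffices to prove that $h\sum_n\mathbb E\chi_n\to0$, where $\chi_n=\chi(P_n,M[Q_n])$. Choose integers $N$ with $N/\log(1/\delta)\to\infty$ and $Nh\to0$, and put $N'=2^d(N+1)$. The deficits are bounded and $N'h\to0$. It is thus enough to show that, for each $\gamma>0$,
\begin{equation}\label{eq:goal}
 \sup_{n\ge1,\ t_{n+N'}\le T}\mathbb P(\chi_{n+N'}>\gamma)\longrightarrow0 .
\end{equation}
We show below that each $M$ in the compact set $M[\mathcal Q]$ has a radius $\eta_M>0$ such that
\begin{equation}\label{eq:local}
 \sup_n\mathbb P\big(\chi_{n+N'}>\gamma\ \text{ and }\ \|M[Q_n]-M\|<\eta_M/2\big)\longrightarrow0 .
\end{equation}
A finite subcover then gives \eqref{eq:goal}.

If $p=1$, then $\chi(\cdot,M)=0$ and \eqref{eq:local} follows by continuity. Let $p\ge2$ and take $\eta$ from Lemma~\ref{lem:escape}. By Lemma~\ref{lem:mono} and compactness, we can choose the following constants in turn.
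\begin{enumerate}
\item A number $\beta\in(0,\gamma/2)$ such that the bands $I_i=[\varphi_i-\beta,\varphi_i+\beta]$ are disjoint, and $\varphi(P^+)-\varphi(P)>3\beta$ whenever $\dist(P,\mathcal C)\ge\eta$.
\item A number $\beta'\in(0,\beta/2)$ such that $\varphi(P^+)-\varphi(P)\ge2\beta'$ whenever $|\varphi(P)-\varphi_i|\ge\beta/2$ for all $i$.
\item A radius $\eta_M\le\eta$ such that the bounds $h,\delta\le\eta_M$ and $\|M[Q_j]-M\|\le\eta_M$ imply
\[
 |\varphi(P_{j+1})-\varphi(P_j^+)|\le\beta',\qquad|\chi_j-\chi(P_j,M)|\le\gamma/2 .
\]
\end{enumerate}
Suppose that $\|M[Q_n]-M\|<\eta_M/2$. Since $N'h\to0$, for small parameters the bounds in item 3 hold for all $n\le j\le n+N'$.

In this range $\varphi(P_j)$ increases by at least $\beta'$ per step, unless it lies within $\beta/2$ of some $\varphi_i$. In that case it decreases by at most $\beta'$, and so it cannot leave $I_i$ downwards. The sequence therefore passes through the bands in increasing order and visits each during at most one interval of indices. It never leaves $I_p$, and the number of indices outside all bands is at most a constant $C_M$.

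Fix $i<p$, and let $j$ be the first index in $[n,n+N']$ with $\varphi(P_j)\in I_i$, if there is one. This is a stopping time. Suppose that the sequence remains in $I_i$ at the indices $j,\dots,j+N+1\le n+N'$. Then $\varphi(P_l^+)-\varphi(P_l)\le2\beta+\beta'<3\beta$ for $j\le l\le j+N$. By item 1, \eqref{eq:stuck} holds with $j$ in place of $n$. By Lemma~\ref{lem:escape}, this has probability at most $C(\theta^{-N}+\eps)/\delta$, which tends to zero.

Outside these $p-1$ events, at most $(p-1)(N+1)+C_M$ indices in $[n,n+N']$ have $\varphi(P_j)\notin I_p$. For large $N$ this number is at most $N'$. Hence $\varphi(P_{n+N'})\in I_p$, and $\chi_{n+N'}\le\beta+\gamma/2\le\gamma$. This proves \eqref{eq:local}.
\end{proof}

\begin{remark}
The choice $\delta=\sqrt h$ is admissible for all $\eps\le h$. The condition $h\log(1/\delta)\to0$ cannot be dropped. Indeed, let $\rho_0$ be radial on $\R^d$. By symmetry under the reflection $2P-I$, the matrix $M[sP]$ commutes with the projector $P$, so \eqref{eq:LS} has $E_n=E_1$ for all $n$. The map \eqref{eq:LS} is Lipschitz, and hence the rotated scheme satisfies $\dist(E_n,\widehat E_1)\le e^{Cn}(\eps+\delta)$. If $\eps\le\delta\le e^{-a/h}$ for a fixed $a>0$, the scheme therefore converges for $0<t<a/C$ to $\rho[\kappa tP_*]$, where $P_*$ projects onto $E_*$. This differs from the solution of \eqref{eq:radial}.
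\end{remark}

\begin{remark}
The rotations select a limit, but by Corollary~\ref{cor:rank} they do not restore the AP property. For radial data with $d=3$ and $r=2$, the rotated scheme converges to a radial solution of a heat equation whose diffusivity is one third of the correct one.
\end{remark}

\begin{thebibliography}{99}\small
\bibitem{AC} D. Appel\"o and Y. Cheng, \emph{Robust implicit adaptive low rank time-stepping methods for matrix differential equations}, arXiv:2402.05347, 2024.
\bibitem{BEKU} M. Bachmayr, H. Eisenmann, E. Kieri, and A. Uschmajew, \emph{Existence of dynamical low-rank approximations to parabolic problems}, Math. Comp., 90 (2021), pp.~1799--1830.
\bibitem{BSS} C. Bardos, R. Santos, and R. Sentis, \emph{Diffusion approximation and computation of the critical size}, Trans. Amer. Math. Soc., 284 (1984), pp.~617--649.
\bibitem{BG} N. Berglund and B. Gentz, \emph{Pathwise description of dynamic pitchfork bifurcations with additive noise}, Probab. Theory Related Fields, 122 (2002), pp.~341--388.
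\bibitem{Brezis} H. Brezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, 1973.
\bibitem{Brockett} R. W. Brockett, \emph{Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems}, Linear Algebra Appl., 146 (1991), pp.~79--91.
\bibitem{CFKK} T. Camminady, M. Frank, K. K\"upper, and J. Kusch, \emph{Ray effect mitigation for the discrete ordinates method through quadrature rotation}, J. Comput. Phys., 382 (2019), pp.~105--123.
\bibitem{CCE} G. Ceruti, N. Crouseilles, and L. Einkemmer, \emph{A Galerkin alternating projection method for kinetic equations in the diffusive limit}, arXiv:2505.19929, 2025.
\bibitem{CL} G. Ceruti and C. Lubich, \emph{An unconventional robust integrator for dynamical low-rank approximation}, BIT, 62 (2022), pp.~23--44.
\bibitem{DEL} Z. Ding, L. Einkemmer, and Q. Li, \emph{Dynamical low-rank integrator for the linear Boltzmann equation: error analysis in the diffusion limit}, SIAM J. Numer. Anal., 59 (2021), pp.~2254--2285.
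\bibitem{EHK} L. Einkemmer, J. Hu, and J. Kusch, \emph{Asymptotic-preserving and energy stable dynamical low-rank approximation}, SIAM J. Numer. Anal., 62 (2024); arXiv:2212.12012.
\bibitem{EHW} L. Einkemmer, J. Hu, and Y. Wang, \emph{An asymptotic-preserving dynamical low-rank method for the multi-scale multi-dimensional linear transport equation}, J. Comput. Phys., 439 (2021), 110353.
\bibitem{Fan} K. Fan, \emph{On a theorem of Weyl concerning eigenvalues of linear transformations I}, Proc. Natl. Acad. Sci. USA, 35 (1949), pp.~652--655.
\bibitem{Haut} T. Haut, J. Loffeld, L. Einkemmer, P. Guthrey, S. Brunner, and W. Schill, \emph{Efficient SN-like and PN-like dynamic low rank methods for thermal radiative transfer}, arXiv:2601.18705, 2026.
\bibitem{Jin} C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan, \emph{How to escape saddle points efficiently}, in Proc. 34th International Conference on Machine Learning, 2017, pp.~1724--1732.
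\bibitem{KL} O. Koch and C. Lubich, \emph{Dynamical low-rank approximation}, SIAM J. Matrix Anal. Appl., 29 (2007), pp.~434--454.
\bibitem{LJZX} S. Li, Y. Jiang, M. Zhang, and T. Xiong, \emph{Temporal-stability-enhanced and energy-stable dynamical low-rank approximation for multiscale linear kinetic transport equations}, arXiv:2602.12337, 2026.
\bibitem{LJZX2} S. Li, Y. Jiang, M. Zhang, and T. Xiong, \emph{An asymptotic-preserving dynamical low-rank semi-Lagrangian method for multiscale linear kinetic transport equations}, arXiv:2607.27736, 2026.
\bibitem{LS} J. Liu and W. Su, \emph{Proper generalized decomposition with synthetic preconditioning for multiscale parametric phonon transport}, arXiv:2610.27880, 2026.
\bibitem{LO} C. Lubich and I. V. Oseledets, \emph{A projector-splitting integrator for dynamical low-rank approximation}, BIT, 54 (2014), pp.~171--188.
\bibitem{Neishtadt} A. I. Neishtadt, \emph{Persistence of stability loss for dynamical bifurcations I}, Differential Equations, 23 (1987), pp.~1385--1391.
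\bibitem{OW} M. L. Overton and R. S. Womersley, \emph{On the sum of the largest eigenvalues of a symmetric matrix}, SIAM J. Matrix Anal. Appl., 13 (1992), pp.~41--45.
\bibitem{PFK} C. Patwardhan, M. Frank, and J. Kusch, \emph{Asymptotic-preserving and energy stable dynamical low-rank approximation for thermal radiative transfer equations}, Multiscale Model. Simul., 23 (2025), pp.~278--312.
\bibitem{Weickert} J. Weickert, \emph{Anisotropic Diffusion in Image Processing}, Teubner, 1998.
\end{thebibliography}

\end{document}
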